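# Identifying Causal Mechanism Shifts from Pooled Data: A Worst-Case Exponent Quadratic in the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to find the variables whose causal mechanisms differ across $H$ datasets is to pool the datasets and look for a departure from the additive noise model (ANM). CMSI does this under arbitrary noise, by checking whether a score-regression error $S$ of the pooled distribution is positive. We determine how small $S$ can be, up to a factor of two in the exponent.

We consider a common leaf in a regular model, meaning that the environments overlap, the causal functions have bounded differences, and the noise has light tails. A shift has size $\delta$ if the difference of two causal functions spreads over an interval of length $\delta$. For fixed $H\ge3$ and small $\delta$, we construct such shifts with $S=O(\delta^{2k})$, where $k=\lfloor (H+1)^2/4\rfloor$. Every test on the pooled sample needs $\Omega(\delta^{-2k})$ observations to detect them, although $O(\delta^{-2})$ labelled observations suffice. Conversely, every shift of size $\delta$ in a regular model gives $S=\Omega(\delta^{H(H+1)})$, and this exponent is exact for $H=2$. The quadratic growth requires noise laws that differ across environments: with a common noise law, $S=\Omega(\delta^{4H-2})$.

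## 1 Introduction

When a system is observed under several conditions, it is often more useful to know which causal mechanisms changed than to know the whole causal graph. For nonlinear ANMs, iSCAN [Chen *et al.*, 2023] and CMSI [Xia *et al.*, 2025] answer this question by removing common leaves one at a time. Each leaf is tested through the score function of the pooled distribution. iSCAN assumes Gaussian noise. CMSI drops this assumption and tests whether the pooled score of the leaf is a function of its pooled regression residual.

The guarantee given for CMSI is qualitative: a change in the causal function should make a certain mean squared error $S$ positive. It does not say how large $S$ is. One might hope that better score estimators, or a better statistic of the pooled data, would make the approach as sensitive as a direct comparison of environments.

We show that this is impossible, and that the loss grows quickly with the number of environments. The cause is the generality that CMSI allows. Suppose that $m$ environments have different causal functions. They can be arranged so that only every $m$-th harmonic of the change survives pooling. Each further environment, through a small change in its noise law, can then erase one surviving harmonic. With $r$ further environments, the shift first appears at order $\delta^{m(r+1)}$, so the two counts multiply.

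Our contributions, for a common leaf in a regular model (Def. 3), are as follows:

- We construct identifiable ANMs in which a small shift of size $\delta$ changes the pooled law only at order $\delta^{\lfloor (H+1)^2/4\rfloor}$. This gives a lower bound for every pooled test. The exponent stays quadratic when the leaf is the only shifted variable.
- We prove that $S\ge c\,\delta^{H(H+1)}$ for every shift of size $\delta$, without smoothness assumptions on the causal functions. The exponent is exact for $H=2$ and within a factor of two of the truth for all $H$. Under smoothness and density bounds, we also give a pooled test whose sample-size exponent is $O(H^2)$.
- We show that the exponent of $S$ is at most $4H-2$ under a common noise law, and at most $6$ if environments are pooled two at a time.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. Proofs are in the appendix.

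## 2 Related Work

**Mechanism Shifts Identification.** Score-based leaf criteria were introduced for Gaussian noise by [Rolland *et al.*, 2022] and for general noise by [Montagna *et al.*, 2023]. iSCAN and CMSI apply them to the pooled distribution. Theorem 1 of [Xia *et al.*, 2025] is the closest result to ours. It asserts that $S>0$ at a shifted common leaf, except when the causal functions coincide. We do not rely on it, and we know of no earlier bounds on $S$ in terms of the size of the shift.

**Finite Mixtures.** Moment matching is the standard source of lower bounds for mixtures. For $H$ translates of a known Gaussian, accuracy $\delta$ costs order $\delta^{-(4H-2)}$ samples [Heinrich and Kahn, 2018; Wu and Yang, 2020]. Our common-noise bound is a short consequence of that theory. Mixtures of ANMs and of nonparametric regressions are studied by [Hu *et al.*, 2018; Aragam and Yang, 2023], with an emphasis on identifiability and consistency. To our knowledge, the quadratic exponent is new.

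**Sums of Powers and Wronskians.** Two ideas come from Waring's problem for polynomials [Newman and Slater, 1979]. The first is to average over roots of unity and cancel the few remaining terms individually; see Proposition 19 of [García-Marco and Koiran, 2015]. That identity is complex and signed, whereas we need real translations and positive densities. The second is to limit cancellation by the degree of a Wronskian [Kayal *et al.*, 2015]. Related elimination arguments treat exact functional equations in web geometry [Marín *et al.*, 2006]. Our lemma handles approximate equations, uniformly as components collide.

## 3 Preliminaries and Background

**Definition 1 (Model).** Let $Y$ be a leaf in all $H\ge2$ environments, and let $X\in\mathbb R^d$ collect the other variables. In environment $h$, $X$ has density $p^h$ and
$$Y=f_h(X)+N_h,$$
where $N_h$ is independent of $X$ and has density $\nu_h$. Noise means are absorbed into $f_h$. The leaf is *shifted* if $(f_h,\nu_h)$ depends on $h$. The *pooled law* $\mathbb Q$ mixes the environments with weights $w_h$, and
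$$\pi_h(x)=\frac{w_hp^h(x)}{\sum_iw_ip^i(x)}.$$

**Definition 2 (CMSI Statistic).** Let $q$ be the pooled density, $s=\partial_y\log q(X,Y)$ and $R=Y-\mathbb E[Y|X]$. With all expectations under $\mathbb Q$,
$$S=\mathbb E\big[(s-\mathbb E[s|R])^2\big].$$

**Definition 3 (Regular Model).** Fix $A,B\ge1$. A model is *regular* if, for all $h,h'$ and $x$:

1. $\pi_h(x)\ge1/B$ and $|f_h(x)-f_{h'}(x)|\le A$;
2. $\nu_h$ is positive and $C^1$, with finite Fisher information;
3. $\nu_h(u+y)\le Be^{-y/B}\nu_h(u)$ for $u\ge-A$ and $y\ge0$, and the same holds for $\nu_h(-\,\cdot)$.

Item 3 holds, for some $B$, for any density within constant factors of a positive log-concave density. Gaussian, logistic and Gumbel noise all qualify.

**Definition 4 (Shift Size).** Fix a cube $\Omega\subset\mathbb R^d$. The leaf has a *shift of size* $\delta\in(0,1]$ if there are $h,h'$ and an interval $\mathcal J$ of length $\delta$ such that
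$$\mathbb Q\big(X\in\Omega,\ f_h(X)-f_{h'}(X)\in T\big)\ge\frac{|T|}{B\delta}\quad\text{for all Borel }T\subseteq\mathcal J.$$

For example, suppose $f_h-f_{h'}=\delta\gamma$ for a fixed $C^1$ function $\gamma$ that is nonconstant on $\Omega$, and $X$ has a positive continuous density. Then, for suitable $B$, the shift has size proportional to $\delta$. In all constructions, $\Omega=[0,2]^d$.

CMSI assumes the following identifiability condition, which our examples satisfy.

**Condition 1** ([Peters *et al.*, 2014]). For a bivariate ANM with function $f$, covariate log-density $\xi$ and noise log-density $\ell$, the identity
$$\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\ell'''f'}{\ell''}\Big)-2\ell''f''f'+\ell'f'''+\frac{\ell'\ell'''f''f'}{\ell''}-\frac{\ell'(f'')^2}{f'}\tag{1}$$
fails at some $(x,u)$ with $f'(x)\ell''(u)\ne0$. Here $\xi$ and $f$ are evaluated at $x$, and $\ell$ at $u$.

For the common-noise case we use one known result.

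**Lemma 1** ([Wu and Yang, 2020]). *If two $H$-atomic laws on $[-1,1]$ have their first $2H-1$ moments within $\epsilon$, then their Wasserstein-1 distance is $O(H\epsilon^{1/(2H-1)})$.*

**Problem definition.** A *pooled test* sees $n$ i.i.d. draws from $\mathbb Q$, without environment labels, and decides whether $Y$ is shifted. It *succeeds* if its two worst-case error probabilities sum to at most $1/2$. We ask how small $S$ can be, and how large $n$ must be, for a shift of size $\delta$.

## 4 Method

Throughout, let
$$k=\Big\lfloor\frac{(H+1)^2}{4}\Big\rfloor,\qquad D=\frac{H(H+1)}2,$$
so that $k\le D<2k$.

### 4.1 Main Results

Call two models $\mathcal M_0,\mathcal M_1$ on the graph $X\to Y$ a *$\delta$-pair* if:

- they have the same weights and the same covariate densities $p^h$;
- all their functions and densities are smooth, all densities are positive, and every environment satisfies Condition 1;
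- both are regular, with $A=2$ and $B$ depending only on $H$;
- $Y$ is not shifted in $\mathcal M_0$ and has a shift of size $\delta$ in $\mathcal M_1$.

**Theorem 1.** *Let $H\ge3$ and $m=\lceil (H+1)/2\rceil$. Let $\delta\in(0,1]$ satisfy $m(\delta/2)^m\le1/400$. There is a $\delta$-pair with equal weights such that*
$$S(\mathcal M_1)\le5\cdot10^4\,(\delta/2)^{2k},$$
*and every pooled test that succeeds on this pair needs*
$$n\ge\frac1{3000}\,(2/\delta)^{2k}.$$

The restriction on $\delta$ holds for every $H\ge3$ when $\delta\le1/15$, and for every $\delta\le1$ when $H\ge24$. In particular, a shift of size $1$ can require $2^{\Omega(H^2)}$ pooled observations. The test may know the graph and both candidate models.

In Theorem 1, the law of $X$ also varies across environments. The quadratic exponent does not depend on this.

**Theorem 2.** *In each case below, for all sufficiently small $\delta$, there is a $\delta$-pair with $S(\mathcal M_1)\le C\delta^{2k'}$ on which every successful pooled test needs $n\ge\delta^{-2k'}/C$. The constant $C$ depends only on $H$.*

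*(a) $H\ge4$ and $k'=\lfloor H^2/4\rfloor$. The weights are equal and $X$ has the same law in all environments, so $Y$ is the only shifted variable.*

*(b) $H=2$ and $k'=3$.*

The next theorem shows that no regular model can do much worse.

**Theorem 3.** *For every $H,A,B$ there is $c>0$ such that every regular model with a shift of size $\delta$ satisfies*
$$S\ge c\,\delta^{2D}.$$
*If in addition $\nu_1=\dots=\nu_H$, then $S\ge c\,\delta^{4H-2}$.*

For $H=2$, Theorems 2(b) and 3 give the exact worst-case order $\delta^6$. For $H\ge6$ we have $2k>4H-2$, so allowing the noise law to vary strictly worsens the exponent.

### 4.2 Implications for Testing

**Pooling in Pairs.** Suppose $h,h'$ witness a shift of size $\delta$ in a regular model. The pool of these two environments alone has covariate density at least $2/B$ times that of $\mathbb Q$. It is therefore regular and has a shift of size $\delta$, with $B^2$ in place of $B$. By Theorem 3, its statistic is at least $c\delta^6$. Thus maximizing the CMSI statistic over pairs of environments removes the dependence of the exponent on $H$.

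**A Test Without Labels.** Call a model *$\beta$-smooth*, for an integer $\beta\ge1$, if all $f_h$ and $\pi_h$ have $C^\beta(\Omega)$ norm at most $B$ and the pooled density of $X$ lies in $[1/B,B]$ on $\Omega$.

> **Algorithm 1** Pooled Moment Test
>
> **Input:** Pooled sample and a threshold.
> 1. Estimate $\mathbb E[Y^j|X=x]$ on $\Omega$ for $j\le D$, by truncated piecewise-polynomial least squares.
> 2. Convert the estimates into a vector $\hat\mu(x)$ of central moments.
> 3. Report a shift if $\min_{b\in\mathbb R^D}\|\hat\mu-b\|_{L^2(\Omega)}$ exceeds the threshold.

**Corollary 1.** *Fix $H\ge3$, $d$, $\beta$, $A\ge2$, $\Omega=[0,2]^d$ and a sufficiently large $B$. Among regular $\beta$-smooth models, let $n^*(\delta)$ be the least sample size at which some pooled test succeeds for "not shifted" against "shift of size $\delta$". For small $\delta$,*
$$c\,\delta^{-2k}\le n^*(\delta)\le C\,\delta^{-(2+d/\beta)D}\log(2/\delta),$$
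*with $c,C>0$ independent of $\delta$.*

## 5 Examples

The pair in Theorem 1 is easy to distinguish with labels: $416/\delta^2$ observations from one specified environment suffice (Appendix A.2). The table compares the two proved bounds. No simulation is involved.

| $H$ | $\delta$ | $2k$ | Labelled observations that suffice | Pooled observations needed |
|---|---|---|---|---|
| 5 | 1/8 | 18 | 26,624 | more than $10^{18}$ |
| 7 | 1/4 | 32 | 6,656 | more than $10^{25}$ |
| 10 | 1/2 | 60 | 1,664 | more than $10^{32}$ |
| 24 | 1 | 312 | 416 | more than $10^{90}$ |

CMSI also uses labels, to choose leaves and to normalize its estimate of $S$. The sample lower bound concerns its pooled step: no estimator of $S$ computed from the pooled sample can separate the two models with fewer observations.

## 6 Conclusion

When noise laws may differ, pooling $H$ environments can hide a change of causal function to an order quadratic in $H$. In regular models it cannot hide it to a higher order than $D$. Better estimation from the pooled data cannot repair this loss, while pooling in pairs reduces the exponent of $S$ to at most $6$.

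Two questions remain open. For $H\ge3$ the exponents $k$ and $D$ do not match. Also, the constant in Theorem 3 is not explicit, so for fixed $\delta$ and growing $H$ we prove only the sample-size lower bound.

## Appendix A: Proofs of Theorems 1 and 2

### A.1 Common Ingredients

Let $p$ be the density of a standard Gaussian plus an independent uniform variable on $[-\pi,\pi]$. Then $\int p(x)\cos(jx)\,dx=0$ for every integer $j\ge1$.

Let $\psi$ be the convolution of the standard Gaussian density $\varphi$ with $e^{-|u|}/2$. It is entire and log-concave, with variance $3$. For real $u$ and complex $z$,
$$|\psi(u+z)|,\ |\psi'(u+z)|\le e^{|\operatorname{Re}z|+(\operatorname{Im}z)^2/2}\,\psi(u).\tag{2}$$
Indeed, $|\varphi(u+ib)|=e^{b^2/2}\varphi(u)$. The Laplace density changes by a factor of at most $e^{|a|}$ under translation by $a$, and it equals the absolute value of its derivative almost everywhere. By Cauchy's estimate, (2) also gives $|\psi^{(j)}(u+z)|\le C_j\psi(u)$ for bounded $z$.

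**Lemma 2.** *Suppose that in $\mathcal M_1$ the pooled conditional density of $Y-X^2$ given $X=x$ is $\nu_*+e_x$, and that its mean does not depend on $x$. Suppose $\nu_*$ is a positive density and*
$$|\nu_*'|\le L\nu_*,\qquad |e_x|,|e_x'|\le\eta\nu_*,\qquad\eta\le1/2.$$
*Let $\mathcal M_0$ have the same weights and covariate laws, with $Y=X^2+N$ and $N\sim\nu_*$ in every environment. Then $S(\mathcal M_1)\le4(1+L)^2\eta^2$, and a successful pooled test needs $n\ge1/(2\eta^2)$.*

*Proof.* Here $R=Y-X^2-\text{const}$. So $s_*=\nu_*'/\nu_*$, evaluated at $Y-X^2$, is a function of $R$, and $S\le\mathbb E(s-s_*)^2$. Moreover,
$$|s-s_*|=\frac{|e_x'-s_*e_x|}{\nu_*+e_x}\le2(1+L)\eta.$$
For the pooled laws, $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le\chi^2(\mathbb Q_1\|\mathbb Q_0)\le\eta^2$. Success requires the two sample laws to be at total variation distance at least $1/2$. Pinsker's inequality then gives $1/2\le\sqrt{n\eta^2/2}$. ∎

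Each construction below is a $\delta$-pair for the same three reasons.

*Regularity.* All noise densities lie between $\psi/4$ and $3\psi$ and have bounded scores. This gives items 2 and 3 of Def. 3, also after centering. Item 1 is read off from the formulas.

*Shift size.* Some difference $f_h-f_{h'}$ is $2\delta$-Lipschitz, and its range on $[0,2]$ has length at least $\delta$. A Borel subset $T$ of that range has a preimage in $[0,2]$ of measure at least $|T|/(2\delta)$. The pooled density of $X$ is at least $p/2$, so Def. 4 holds.

*Identifiability.* Every causal function has $f''\ge1$, so $f'$ has a unique zero $x_0$. Suppose (1) held wherever $f'\ell''\neq0$. Multiply it by $f'(x)$ and let $x\to x_0$. This gives $\ell'(u)=\xi''(x_0)/f''(x_0)$ on the nonempty open set $\{\ell''\ne0\}$, which is impossible.

### A.2 Proof of Theorem 1

Put $r=H-m$ and $\rho=\delta/2$. Then $k=m(r+1)$ and $\rho^m\le1/800$. Expand
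$$\psi(u-\delta\cos\theta)=\psi_0(u)+2\sum_{j\ge1}\psi_j(u)\cos j\theta,\qquad \psi_j(u)=\frac1{2\pi}\int_0^{2\pi}\psi(u-\delta\cos\theta)e^{ij\theta}d\theta.$$
Move the contour to $\operatorname{Im}\theta=\log(1/\rho)$. There, the real and imaginary parts of $\delta\cos\theta$ are at most $5/4$ and $1$ in absolute value. Since $e^{7/4}<6$, (2) gives
$$|\psi_j|,\ |\psi_j'|\le6\rho^j\psi.\tag{3}$$
Also $\psi/e\le\psi_0\le e\psi$ and $|\psi_0'|\le\psi_0$. The function $\psi_0$ is a centered density, and $\int\psi_j=\int u\psi_j=0$ for $j\ge2$.

**Construction.** Let
$$\nu_*=\psi_0-4\sum_{l=1}^r\psi_{ml}.$$
Take $w_h=1/H$ and $p^h=a_hp$, with the following choices.

| Environment | $a_h(x)$ | $f_h(x)$ | $\nu_h$ |
|---|---|---|---|
| $h=1,\dots,m$ | $1$ | $x^2+\delta\cos(x+2\pi h/m)$ | $\psi$ |
| $h=m+l$, $1\le l\le r$ | $1+\frac12\cos(mlx)$ | $x^2$ | $\nu_*-4m\psi_{ml}$ |

By (3), $\nu_*-\psi_0$ and its derivative are bounded by $0.031\psi$, while $4m\psi_{ml}$ and its derivative are bounded by $0.06\psi$. Hence $\nu_*$ and all $\nu_h$ are centered densities between $\psi/4$ and $3\psi$. In addition,
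$$\nu_*\ge\psi/3,\qquad|\nu_*'|\le\nu_*+0.062\psi\le2\nu_*.$$
Let $a=\sum_ha_h\ge m$. Then $\pi_h=a_h/a\ge1/(3H)$. The difference $f_m-f_{m+1}=\delta\cos x$ witnesses the shift.

**Cancellation.** Consider $\sum_ha_h(x)\,\nu_h(u+x^2-f_h(x))$. The first $m$ environments contribute
$$m\psi_0+2m\sum_{l\ge1}\psi_{ml}\cos(mlx).$$
The other $r$ contribute
$$(a-m)\nu_*-4m\sum_{l=1}^r\psi_{ml}-2m\sum_{l=1}^r\psi_{ml}\cos(mlx).$$
Add the two and divide by $a$. The pooled conditional density of $Y-X^2$ is $\nu_*+e_x$, where
$$e_x=\frac{2m}{a(x)}\sum_{l>r}\psi_{ml}\cos(mlx).$$
Its mean is zero. By (3),
$$|e_x|,\ |e_x'|\le\frac{12\rho^k}{1-\rho^m}\psi\le37\rho^k\nu_*.$$
Lemma 2 with $L=2$ and $\eta=37\rho^k$ proves the theorem. ∎

**The labelled test.** In environment $m$, the variable $(Y-X^2)\cos X$ has mean $0$ and variance at most $9$ under $\mathcal M_0$. Under $\mathcal M_1$ it has mean $\delta/2$ and variance at most $4$. Threshold its sample mean at $\delta/4$. By Chebyshev's inequality the errors sum to at most $208/(n\delta^2)$, which is at most $1/2$ when $n\ge416/\delta^2$.

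### A.3 Proof of Theorem 2

In identities between densities, $O(\eta)$ denotes a function of $(x,u)$ that is bounded, together with its $u$-derivative, by $C\eta\psi(u)$.

**(a)** Put $m=\lceil H/2\rceil$ and $r=H-m-1$, so that $k'=m(r+1)$. Give every environment weight $1/H$ and covariate density $p$. Define the first $m$ mechanisms as in A.2. Write $\mathsf D=-d/du$ and $z=\delta^m\cos(mx)$.

The power sum $\sum_{h\le m}\cos^j(x+2\pi h/m)$ is a polynomial of degree at most $j/m$ in $\cos(mx)$. Taylor's theorem therefore gives
$$\sum_{h\le m}\psi\big(u-\delta\cos(x+2\pi h/m)\big)=\sum_{l=0}^rz^l\,C_l(\mathsf D)\psi+O(\delta^{k'}).$$
The polynomials $C_l(t)$ have degree below $k'$, and their coefficients are bounded uniformly in $\delta\le1$. For $l\ge1$, $C_l$ is divisible by $t^{ml}$, and hence by $t^2$. Also $C_0(0)=m$, and $C_0\to m$ as $\delta\to0$.

For $1\le l\le r$, give environment $m+l$ the function $x^2+b_lz^l$ and the noise density $\Phi_l(\mathsf D)\psi$. The constants $b_l$ and polynomials $\Phi_l$ are chosen below. Give the last environment the function $x^2-\sum_lb_lz^l$ and the noise density $\psi$. Let $\Xi_l(t)$ be the coefficient of $z^l$ in
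$$\sum_{i=0}^rz^iC_i(t)+\sum_{i=1}^r\Phi_i(t)e^{tb_iz^i}+\exp\Big(-t\sum_{i=1}^rb_iz^i\Big).$$
For $1\le l\le r$,
$$\Xi_l=t\,b_l(\Phi_l-1)+t^2G_l,$$
where the polynomial $G_l$ depends only on $C_l$ and on $b_i,\Phi_i$ for $i<l$.

Inductively set $\Phi_l=1-tG_l/b_l$, so that $\Xi_l=0$. The degree and coefficients of $G_l$ are bounded uniformly in $\delta$. We can therefore choose $b_l$, independently of $\delta$, so large that $|\Phi_l(\mathsf D)\psi-\psi|\le\psi/2$. Since $\Phi_l(0)=1$, this function is a density. Its mean is at most $\sqrt3/2$ in absolute value, so $A=2$ is valid after centering when $\delta$ is small.

By Taylor's theorem in $z$, the pooled conditional density of $Y-X^2$ is $\nu_*+O(\delta^{k'})$, where $\nu_*=\Xi_0(\mathsf D)\psi/H$. For small $\delta$, this is a density between $\psi/4$ and $3\psi$ with uniformly bounded score. The conditional mean is constant, because the perturbations of $x^2$ sum to zero. The difference $\delta\cos x-b_1\delta^m\cos(mx)$ witnesses the shift. Lemma 2 applies.

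**(b)** Let $\zeta(x)=2+\cos x$, and set
$$\pi_1=\frac1{1+\zeta^2},\quad\pi_2=\frac{\zeta^2}{1+\zeta^2},\quad f_1=x^2+\delta\zeta,\quad f_2=x^2-\frac\delta\zeta.$$
Take $w_hp^h=\pi_hp$ and $\nu_1=\nu_2=\psi$. At every $x$, the perturbation of $x^2$ has mean $0$ and second moment $\delta^2$ under $(\pi_1,\pi_2)$. The pooled conditional density is therefore $\nu_*+O(\delta^3)$ with $\nu_*=\psi+\delta^2\psi''/2$. The difference $\delta(\zeta+1/\zeta)$ witnesses the shift. Lemma 2 applies. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 1

Put $g_h=f_h-\sum_i\pi_if_i$, so that $|g_h|\le A$. The conditional density of $R$ given $X=x$ is
$$q_x(u)=\sum_h\pi_h(x)\,\nu_h(u-g_h(x)).$$
Let $\mu(x)\in\mathbb R^D$ list its first $D$ moments. Item 3 of Def. 3 gives $\nu_h(0)\le B\nu_h(u)$ on $[-1,0]$. Thus $\nu_h(0)\le B$ and $\nu_h(u)\le B^2e^{-|u|/B}$, so all moments used below are bounded in terms of $H,A,B$.

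We first show that $S$ controls the variation of $\mu$, and then that a shift forces $\mu$ to vary.

### B.1 From the Score to Moments

The next lemma uses Stein's density method [Ley and Swan, 2013].

**Lemma 3.** *In a regular model, $\mathbb E|\mu(X)-\mathbb E\mu(X)|^2\le CS$, with $C=C(H,A,B)$.*

*Proof.* Let $\bar q=\mathbb Eq_X$, $\bar s=\bar q'/\bar q$ and $s_x=q_x'/q_x$. Then $s=s_X(R)$ and $\mathbb E[s|R]=\bar s(R)$, so
$$S=\mathbb E\int(s_X-\bar s)^2q_X.$$
Fix $j\le D$, write $\bar\mu_j=\mathbb ER^j$, and define
$$\tau(u)=\frac1{\bar q(u)}\int_{-\infty}^u(y^j-\bar\mu_j)\bar q(y)\,dy=-\frac1{\bar q(u)}\int_u^\infty(y^j-\bar\mu_j)\bar q(y)\,dy.$$
Because $|g_h|\le A$, we have $\bar q(u+y)\le Be^{-|y|/B}\bar q(u)$ whenever $uy\ge0$. Hence $|\tau(u)|\le C(1+|u|)^j$. Now
$$(\tau q_x)'=(u^j-\bar\mu_j)q_x+\tau(s_x-\bar s)q_x,$$
and $\tau q_x$ vanishes at infinity. Integrating and applying Cauchy–Schwarz gives
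$$(\mu_j(x)-\bar\mu_j)^2\le C\int(s_x-\bar s)^2q_x.$$
Average over $x$ and sum over $j$. ∎

### B.2 A Uniform Bound on Cancellation

Fix an integer $M\ge1$. Call $\Phi=(\Phi_0,\dots,\Phi_H)$ *admissible* if each $\Phi_h$ is a polynomial of degree at most $D$, with $\Phi_h(0)=1$ and coefficients bounded by $M$. Call $(\pi,g)$ *admissible* if $1/M\le\pi_h\le1$ and $|g_h|\le M$ for $1\le h\le H$. Define the formal series
$$\Delta(t)=\sum_{h=1}^H\pi_he^{tg_h}\Phi_h(t)-\Phi_0(t)=\sum_{j\ge0}\Delta_jt^j,$$
and the compact set
$$Z(\Phi,\epsilon)=\big\{g_1-g_2:\ (\pi,g)\text{ admissible},\ |\Delta_j|\le\epsilon\text{ for all }j\le D\big\}.$$

**Lemma 4.** *There is $c_0=c_0(H,M)>0$ such that, for all admissible $\Phi$ and all $\eta\in(0,1]$, the set $Z(\Phi,c_0\eta^D)$ contains no interval of length $\eta$.*

We use three standard facts [Basu *et al.*, 2006]:

- Puiseux series over a real closed field form a real closed field.
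- A first-order statement with parameters in a real closed field keeps its truth value in every real closed extension (the transfer principle).
- The members of a semialgebraic family have a bounded number of connected components.

*Proof.* We pass to an infinitesimal counterexample, build a differential operator that isolates the fastest-moving components, and bound its denominator by a Wronskian.

**Step 1: An infinitesimal counterexample.** Suppose the lemma fails. Then the following first-order statement holds over $\mathbb R$: for every $c>0$ there are an admissible $\Phi$, an $\eta\in(0,1]$ and a $z$ such that, for every $x\in[0,1]$, some admissible $(\pi,g)$ satisfies
$$g_1-g_2=z+\eta x,\qquad|\Delta_j|\le c\eta^D\quad(j\le D).\tag{4}$$

Let $\mathbb K_0$ be the field of real Puiseux series in a positive infinitesimal $\varepsilon$. Transfer the statement to $\mathbb K_0$ and take $c=\varepsilon$. This yields $\Phi,\eta,z$ over $\mathbb K_0$.

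Next let $\mathbb F$ be the field of real Puiseux series in a positive infinitesimal $x$, and let $\mathbb K\supset\mathbb K_0$ be the field of Puiseux series in $\varepsilon$ over $\mathbb F$. Transfer again, keeping $\Phi,\eta,z$ fixed. We obtain an admissible $(\pi,g)$ over $\mathbb K$ that satisfies (4) at the element $x$.

Let $v$ be the order in $\varepsilon$, so that $|a|\le|b|$ implies $v(a)\ge v(b)$. Let $\partial=d/dx$ act on coefficients. It is a derivation that vanishes on $\mathbb K_0$, and $v(\partial a)\ge v(a)$. Put
$$\omega=\min_hv(\partial g_h).$$
Since $\partial(g_1-g_2)=\eta$, we have $0\le\omega\le v(\eta)$. So (4) gives
$$v(\Delta_j)\ge1+D\omega\qquad(j\le D).\tag{5}$$

Let $I=\{h\ge1:v(\partial g_h)=\omega\}$ and $J=\{0,\dots,H\}\setminus I$. Both sets are nonempty. In $\mathbb K[[t]]$, with $\partial t=0$, set
$$F_0=-\Phi_0,\qquad F_h=\pi_he^{tg_h}\Phi_h.$$
Then $\Delta=\sum_{h=0}^HF_h$ and $\partial F_h=\lambda_hF_h$, where
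$$\lambda_0=0,\qquad\lambda_h=\partial\pi_h/\pi_h+t\,\partial g_h.$$
Thus every operator in $\mathbb K(t)[\partial]$ maps $F_h$ to a $\mathbb K(t)$-multiple of itself.

Define the Gauss valuation
$$v_\omega\Big(\sum_ia_it^i\Big)=\min_i\big(v(a_i)-i\omega\big),$$
and extend it to $\mathbb K(t)$. Let $\mathcal O$ be its valuation ring. Its residue field is $\mathbb F(\sigma)$, where $\sigma$ is the class of $\varepsilon^\omega t$. The derivation $\partial$ does not decrease $v_\omega$, so it descends to $\mathbb F(\sigma)$. There it does not increase the degree in $\sigma$, defined as numerator degree minus denominator degree.

It follows that for nonzero $\chi\in\mathbb K(t)$, the element $\partial\chi/\chi$ lies in $\mathcal O$ and its residue has degree at most $0$. To see this, multiply $\chi$ by a power of $\varepsilon$ to make it a unit, which does not change $\partial\chi/\chi$. Consequently, $\lambda_h+\partial\chi/\chi$ lies in $\mathcal O$ and has residue
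$$\gamma_h\sigma+(\text{a term of degree}\le0),\tag{6}$$
where $\gamma_h\in\mathbb F$ is nonzero exactly when $h\in I$.

**Step 2: Annihilating each group.** For $G\in\{I,J\}$, start with $L=1$ and go through the indices $h\in G$. Write $LF_h=\chi F_h$. If $\chi=0$, do nothing. Otherwise call $h$ *kept*, and replace $L$ by
$$(\partial-\lambda_h-\partial\chi/\chi)L.$$
The final operator $L_G\in\mathcal O[\partial]$ is monic and kills every $F_h$ with $h\in G$. Its order $\kappa_G\ge1$ is the number of kept indices.

Any operator that kills the kept $F_h$, $h\in G$, is a left multiple of $L_G$. Indeed, its remainder on division by $L_G$ is a linear combination of the intermediate operators, which have orders $0,\dots,\kappa_G-1$. Applying this combination to the kept $F_h$ in order shows that its coefficients vanish one by one.

**Step 3: Separating the groups.** Put $\kappa=\kappa_I+\kappa_J\le H+1$. Consider the linear map
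$$(U,V)\longmapsto UL_I+VL_J,\qquad\operatorname{ord}U<\kappa_J,\quad\operatorname{ord}V<\kappa_I,\tag{7}$$
into the operators of order below $\kappa$. It has a square matrix over $\mathcal O$. We claim that its reduction over $\mathbb F(\sigma)$ is injective.

Give a term $a(\sigma)\partial^j$ the weight $\deg a+j$. Define the *symbol* of a nonzero operator by keeping its terms of highest weight, replacing each coefficient by its leading monomial in $\sigma$, and replacing $\partial$ by a commuting variable $\zeta$. Commuting $\partial$ past a coefficient produces only terms of lower weight, so symbols multiply.

By (6), the reduction of $L_J$ has symbol $\zeta^{\kappa_J}$. The reduction of $L_I$ has symbol $\prod(\zeta-\gamma_h\sigma)$ over the kept $h\in I$, which is coprime to $\zeta$. In a nonzero element $(U,V)$ of the reduced kernel, both operators would be nonzero, and $\zeta^{\kappa_J}$ would divide the symbol of $U$. This contradicts $\operatorname{ord}U<\kappa_J$ and proves the claim.

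Hence (7) is invertible over $\mathcal O$. Solve $UL_I+VL_J=1$, and write
$$VL_J=\sum_{j<\kappa}\theta_j\partial^j,\qquad\theta_j\in\mathcal O.$$
This operator fixes $F_h$ for $h\in I$ and kills $F_h$ for $h\in J$. Therefore
$$F_I:=\sum_{h\in I}F_h=\sum_{j<\kappa}\theta_j\,\partial^j\Delta.\tag{8}$$

**Step 4: Bounding the denominator.** Write $\partial^jF_h=P_{h,j}F_h$, where $P_{h,j}\in\mathbb K[t]$ has degree at most $j$. Consider the square matrix $(P_{h,j})$ with $h$ kept and $0\le j<\kappa$.

This matrix is nonsingular. A null vector would give an operator of order below $\kappa$ that kills all kept $F_h$. By Step 2 it would be a left multiple of both $L_I$ and $L_J$, and the injectivity of (7) would force it to be zero.

Its determinant $W$ is therefore a nonzero polynomial with
$$\deg W\le\kappa(\kappa-1)/2\le D.$$
The $\theta_j$ solve $\sum_jP_{h,j}\theta_j=\mathbf 1\{h\in I\}$. By Cramer's rule, each $W\theta_j$ is a polynomial in $t$.

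**Step 5: The contradiction.** For a polynomial, let $v_0$ be the least valuation of its coefficients. Since $\omega\ge0$, $\theta_j\in\mathcal O$ and $\deg W\le D$,
$$v_0(W\theta_j)\ge v_\omega(W\theta_j)\ge v_\omega(W)\ge v_0(W)-D\omega.$$
Multiply (8) by $W$ and use (5). Every coefficient of $WF_I$ of degree at most $D$ has valuation at least $v_0(W)+1$.

On the other hand, all coefficients of $F_I$ have nonnegative valuation. Its constant coefficient is $\sum_{h\in I}\pi_h\in[1/M,H]$, which has valuation $0$. Let $i\le D$ be the least index at which the coefficient of $W$ has valuation $v_0(W)$. Then the coefficient of $t^i$ in $WF_I$ has valuation exactly $v_0(W)$. This is a contradiction. ∎

### B.3 Proof of Theorem 3

We show that, for every $b\in\mathbb R^D$,
$$\mathbb E\big[\mathbf 1_\Omega(X)\,|\mu(X)-b|^2\big]\ge c\,\delta^{2D}.\tag{9}$$
The first assertion then follows from Lemma 3.

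Relabel so that environments $1$ and $2$ witness the shift, and note that $f_1-f_2=g_1-g_2$. Since $\mu$ is bounded and $\mathbb Q(X\in\Omega)\ge1/B$, we may assume that $b$ is bounded in terms of $H,A,B$. Put
$$\Phi_h(t)=\sum_{j=0}^D\mathbb E[N_h^j]\frac{t^j}{j!},\qquad\Phi_0(t)=1+\sum_{j=1}^Db_j\frac{t^j}{j!}.$$
For a suitable $M=M(H,A,B)$, the tuple $\Phi$ and all pairs $(\pi(x),g(x))$ are admissible. At such a pair, $\Delta_0=0$ and $\Delta_j=(\mu_j(x)-b_j)/j!$ for $1\le j\le D$.

The sets $Z(\Phi,\epsilon)$ form a semialgebraic family. Each is therefore a union of at most $K=K(H,M)$ closed intervals, some possibly single points. Take $\epsilon=c_0(\delta/(2K))^D$. By Lemma 4, $Z(\Phi,\epsilon)$ has measure at most $\delta/2$.

Apply Def. 4 to $T=\mathcal J\setminus Z(\Phi,\epsilon)$. With probability at least $1/(2B)$, we have $X\in\Omega$ and $|\mu(X)-b|>\epsilon$. This proves (9).

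Now suppose the noise laws coincide. Let $G_x$ be the law with mass $\pi_h(x)$ at $g_h(x)$. Since $q_x=G_x*\nu_1$ and $2H-1\le D$, the first $2H-1$ moments of $G_x$ are affine functions of $\mu(x)$ with bounded coefficients.

Consider the set of $x$ with $|\mu(x)-b|\le\epsilon$, and fix a point $x_0$ in it if it is nonempty. By Lemma 1 after rescaling, every $x$ in this set satisfies
$$W_1(G_x,G_{x_0})\le C\epsilon^{1/(2H-1)}.$$
Each atom of $G_x$ has mass at least $1/B$, so it lies within $BC\epsilon^{1/(2H-1)}$ of an atom of $G_{x_0}$. Thus $g_1(x)-g_2(x)$ lies in one of $H^2$ fixed intervals. For $\epsilon=c\delta^{2H-1}$ with $c$ small, their total length is at most $\delta/2$. Def. 4 and Lemma 3 now give $S\ge c'\delta^{4H-2}$. ∎

### B.4 Proof of Corollary 1

The pair in Theorem 1 is $\beta$-smooth when $B$ is large enough. If $d>1$, append independent standard Gaussian coordinates to $X$. This proves the lower bound.

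For the upper bound we use Theorem 11.3 of [Györfi *et al.*, 2002]. It applies when the regression function and the conditional variance are bounded. Least squares over a $K$-dimensional linear space, truncated at the bound on the regression function, then has expected squared $L^2$ error at most $CK(1+\log n)/n$ plus eight times the squared approximation error.

Apply this to the responses $Y^j\mathbf 1_\Omega(X)$ for $j\le D$. On $\Omega$, their regression functions are
$$\sum_h\pi_h(x)\,\mathbb E\big(f_h(x)+N_h\big)^j,$$
which have bounded $C^\beta$ norms. Piecewise polynomials of degree below $\beta$ on a regular grid approximate them with squared error $O(K^{-2\beta/d})$. The map from raw to central moments is Lipschitz on bounded sets, and the density of $X$ lies in $[1/B,B]$ on $\Omega$. Optimizing $K$ gives
$$\mathbb E\|\hat\mu-\mu\|_{L^2(\Omega)}^2\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+d)}.$$

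If $Y$ is not shifted, $\mu$ is constant. If $Y$ has a shift of size $\delta$, then (9) gives $\min_b\|\mu-b\|_{L^2(\Omega)}\ge c_1\delta^D$. Run Algorithm 1 with threshold $c_1\delta^D/2$. By Markov's inequality, each error probability is at most $1/4$ once
$$n\ge C\delta^{-(2+d/\beta)D}\log(2/\delta).\qquad∎$$
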